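# Good equilibria in strategic clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the nodes of a graph choose their own clusters, is there a Nash equilibrium that is also a good clustering? And how does the answer depend on the way the nodes weigh distance? We study these questions on connected graphs of bounded degree, for utilities that divide a node's degree in a cluster by the sum of $w(\text{distance})$ over the cluster, with $w$ nondecreasing. For the *closeness* utility, $w(d)=d$, and fixed $k$, we construct an exact equilibrium with $k$ nonempty clusters and conductance $O(\log n/L)$, provided $L$ is at least a large constant times $\log n$. Here $L$ measures the spread of the graph, and equals the average distance when $k=2$. Yet closeness can fail to have a good two-cluster equilibrium in a graph that can be bisected by cutting $O(1)$ edges. We show that such failures are avoided if and only if $w(2^d)/w(d)\to1$, a condition satisfied by the *modified fractional* utility. It follows that no utility in the family is best on all graphs. We also show that, for the modified fractional utility, planar graphs of maximum degree $\Delta$ have equilibria with any number of clusters up to a constant times $n/\Delta^3$, cutting no more edges than the best balanced partition.

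## 1 INTRODUCTION

When the nodes of a network are agents, a clustering must pass two tests. It should have high *quality*, say low conductance or few cut edges. It should also be *stable*, so that no node wants to leave its cluster for another. Placing all nodes in one cluster achieves stability trivially, so we insist on a prescribed number $k\ge2$ of nonempty clusters. With this requirement, even the existence of an equilibrium is in doubt.

Stoica and Papadimitriou [18] proposed judging a utility by the conductance of its equilibria. They introduced the *closeness utility*, in which a node divides its degree in a cluster by its total distance to that cluster. In their experiments, closeness gave better clusters than the *modified fractional utility* (mfu), whose denominator just counts the other members. They also placed both in a family in which a member at distance $d$ counts with weight $w(d)$.

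We ask *which weights guarantee that a good equilibrium exists*. There are two natural reasons to expect one. The graph may have large distances, which force it to have sparse cuts. Or it may simply come with a sparse balanced cut. It turns out that closeness can use the first, mfu can use the second, and no weighting can use both.

### 1.1 Our contributions:

*Closeness and large distances.* Let $G$ be connected, with $n$ nodes and maximum degree $\Delta$. In Section 3 we define its spread $L_k$, which for $k=2$ is the average distance. If $L_k\ge100k\Delta^2\lceil\log_2n\rceil$, the closeness game has an exact equilibrium with $k$ nonempty clusters and conductance $O(k^2\Delta^2\log n/L_k)$. For fixed $k$ and $\Delta\ge3$, this order cannot be improved even if stability is dropped. No weighting with $w(d)=O(d^p)$, $p<1$, has such a guarantee.

*The modified fractional utility and balanced cuts.* In Section 4 we start the mfu game from a clustering whose cut size and imbalance add up to at most $n/(k\Delta)$. If nodes defect one at a time, in any order, they reach an equilibrium without ever increasing the cut. For planar graphs and every $k\le cn/\Delta^3$, where $c>0$ is an absolute constant, we find an equilibrium cutting $O(\sqrt{\Delta kn})$ edges.

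*A characterization.* Call $w$ *flat* if $w(2^d)/w(d)\to1$. In Section 5 we show that flat weightings preserve sufficiently sparse balanced clusterings in large graphs of bounded degree. Every other nondecreasing weighting fails on some bounded-degree graphs: there is a bisection with $O(1)$ edges, but every two-cluster equilibrium has conductance $\Omega(1)$. This applies to closeness, and even to weights that grow like $\log\log d$.

*No best utility.* Consequently, for every nondecreasing weighting there are bounded-degree graphs on which all its two-cluster equilibria have conductance $\Omega(1)$, while either mfu or closeness has one of conductance $n^{-\Omega(1)}$.

## 2 RELATED WORK

The theory of these utilities has mostly concerned hedonic games, where the number of clusters is free and the objective is welfare [9, 13, 18]. Price of anarchy bounds for other clustering games appear in [10, 11]. The conductance comparisons in [18] are experimental, and that paper asks for a theoretical link between equilibria and classical clustering objectives. Our proofs link closeness to min-sum clustering [17] and mfu to balanced partitioning. We know of no earlier existence theorem for closeness equilibria with a prescribed number of clusters.

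Equilibria of mfu with $k$ clusters are the *$k$-community structures* that originate with Olsen [16]. Bazgan, Chlebíková and Pontoizeau [6] proved existence for $k=2$ in several classes, including trees and graphs of maximum degree three (stars excepted). Existence can fail in general [5]. Baghirova et al. [4] settled forests for every $k$, and connected threshold graphs for $k=2$. Theorem 4.2 gives existence in all large planar graphs of bounded degree, for up to linearly many clusters, and also controls the cut. A related notion, individual preference stability, compares average distances in a metric. Exact solutions need not exist there [2], and the general guarantees are approximate [1, 15].

We use several known ideas. Ball growing is due to Awerbuch [3] and Leighton and Rao [12]. Mosenzon and Vakilian [15] used a merge-and-split step in local search for stable clusterings. The potential in Theorem 4.2 is the constant Potts objective of Traag et al. [19]. Lemma 5.1 is an instance of threshold contagion in the sense of Morris [14].

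## 3 CLUSTERING GAMES AND THE CLOSENESS UTILITY

Throughout, $G=(V,E)$ is a connected graph with $n\ge3$ nodes and maximum degree at most $\Delta$, so $\Delta\ge2$. A *weighting* is a nondecreasing function $w$ on the nonnegative integers with $w(0)=0$ and $w(1)=1$. The utility of node $v$ for a set $C$ is
$$u(v,C)=\frac{\deg_C(v)}{D_C(v)},\qquad\text{where } D_C(v)=\sum_{j\in C}w(\mathrm{dist}_G(v,j)),$$
and is zero if $\deg_C(v)=0$. Closeness is $w(d)=d$, and mfu is $w(d)=1$ for all $d\ge1$.

A *$k$-clustering* $\Pi$ is a partition of $V$ into $k\ge2$ nonempty clusters. It is a *$k$-equilibrium* if $u(v,C)\ge u(v,C')$ for all clusters $C,C'$ and all $v\in C$. It is *equitable* if the cluster sizes differ by at most one, and a *bisection* is an equitable 2-clustering. We write $e(S,T)$ for the number of edges between disjoint sets, and $\mathrm{cut}(\Pi)$ for the number of edges between clusters. The *conductance* of $\Pi$ is the maximum of $e(C,V\setminus C)/\sum_{v\in C}\deg(v)$ over its clusters.

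Let $W(\Pi)$ be the sum of $w(\mathrm{dist}(v,j))$ over unordered pairs in the same cluster. Moving $v$ from $C$ to $C'$ changes the cut by $\deg_C(v)-\deg_{C'}(v)$, and changes $W$ by $D_{C'}(v)-D_C(v)$.

The *spread* $L_k(G)$ is the minimum of $2W/n^2$, with $w(d)=d$, over all partitions into at most $k-1$ parts. Thus $L_2$ is the average distance. If every ball of radius $r$ has at most $n/(2k)$ nodes, then $L_k\ge r/(2k)$. So for fixed $k$ the next theorem covers all large members of any family of polynomial growth, such as grids.

**Theorem 3.1.** *Let $\ell=\lceil\log_2n\rceil$ and suppose that $100k\Delta^2\ell\le L\le L_k(G)$. For the closeness utility:*

*(a) There is a $k$-equilibrium of conductance at most $150k^2\Delta^2\ell/L$.*

*(b) Given $L$, such an equilibrium can be found in polynomial time.*

Proof. We run local search on $\Phi=\mathrm{cut}+\lambda W$. The coefficient $\lambda$ will be small enough that no boundary node trades a neighbor for shorter distances. It will also be large enough that moving whole balls nearly equalizes the denominators along the boundary. Set
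$$R=\Big\lfloor\frac{L}{20k\Delta}\Big\rfloor,\qquad\varepsilon=\frac{\Delta\ell}{R},\qquad\lambda=\frac{\varepsilon}{nR}.$$
Then $R\ge5\Delta\ell\ge20$. Hence $\varepsilon\le1/5$ and $\varepsilon\le21k\Delta^2\ell/L$. We first recall ball growing.

**Lemma 3.1.** *For every $U\subseteq V$ and $v\in U$ one can find a set $S$ with $v\in S\subseteq U$, lying within distance $R$ of $v$, such that $e(S,U\setminus S)\le\varepsilon|S|$.*

To see this, let $S_t$ consist of the nodes of $U$ within distance $t$ of $v$ in $G$. Some $t<R$ has $|S_{t+1}|\le n^{1/R}|S_t|\le(1+\ell/R)|S_t|$. For this $t$ we have $e(S_t,U\setminus S_t)\le\Delta(|S_{t+1}|-|S_t|)\le\varepsilon|S_t|$.

We call $S$ the set *grown from* $v$ in $U$. Removing such sets one after another, by a fixed rule, *carves* $U$ into pieces. At most $\varepsilon|U|$ edges join different pieces.

*The search.* Start with any partition into $k$ parts, possibly empty. Perform any of the following steps as long as it lowers $\Phi$:

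1. Move a set $S$ from a part $C$ to another part, where $S$ is a single node, a set grown in $C$ from one of its nodes, or a piece in the carving of $C$.
2. Merge two parts. Then carve the part $U$ that now contributes most to $W$, and split its pieces into two parts. Assign the pieces greedily, so that the split separates at least half of the total distance between nodes in different pieces.

There are polynomially many steps to try, and $nR^2\Phi$ is a polynomially bounded nonnegative integer. So the search ends in polynomial time. We show that the final partition satisfies (a).

*Boundary denominators are close.* Take distinct parts $C,C'$, and put $g(v)=D_C(v)-D_{C'}(v)$. This function changes by at most $n$ along an edge. Suppose $S\subseteq C$ lies within distance $R$ of $v$. Every $x\in S$ satisfies
$$D_{C'}(x)\le D_{C'}(v)+|C'|R,\qquad D_{C\setminus S}(x)\ge D_{C\setminus S}(v)-|C\setminus S|R\ge D_C(v)-|C|R.$$
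Moving $S$ to $C'$ therefore changes $W$ by at most $|S|(nR-g(v))$. If $S$ is allowed in step 1, this move does not lower $\Phi$, so
$$e(S,C')\le e(S,C\setminus S)+\lambda|S|\,(nR-g(v)).\tag{1}$$
Apply (1) to the set grown from $v\in C$, and recall that $\varepsilon=\lambda nR$. This gives the first inequality below, and the second follows by symmetry:
$$g\le2nR\ \text{ on }C,\qquad g\ge-2nR\ \text{ on }C'.\tag{2}$$

*One of any two denominators is large.* Merging $C$ and $C'$ does not increase the cut. For any node $v$, the triangle inequality shows that it increases $W$ by at most
$$|C'|D_C(v)+|C|D_{C'}(v)\le n\max\{D_C(v),D_{C'}(v)\}.$$
After the merge there are $k-1$ parts, so $U$ contributes at least $n^2L/(2k)\ge10\Delta n^2R$ to $W$. Pairs in the same piece account for at most $n^2R$ of this. The split thus lowers $W$ by at least $(10\Delta-1)n^2R/2$, and it raises the cut by at most $\varepsilon n=\lambda n^2R$. In all, the split lowers $\Phi$ by at least $(5\Delta-\frac32)\lambda n^2R\ge4\Delta\lambda n^2R$.

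Merging with an empty part costs nothing, so no part is empty. Moreover,
$$\max\{D_C(v),D_{C'}(v)\}\ge4\Delta nR\quad\text{for every }v.\tag{3}$$

*Stability.* Let $v\in C$ have $a$ neighbors in $C$ and $b\ge1$ neighbors in $C'$. Moving $v$ alone does not lower $\Phi$, so $a-b\ge\lambda g(v)$. Since $v$ is adjacent to $C'$, (2) gives $g(v)\ge-3nR$. Hence $a-b\ge-3\varepsilon>-1$, that is, $a\ge b$.

If $g(v)\le0$, it follows that $u(v,C)\ge u(v,C')$. If $g(v)>0$, then $a>b$, and (2) and (3) give
$$\frac{D_{C'}(v)}{D_C(v)}\ge1-\frac1{2\Delta}\ge\frac ba.$$
In neither case does $v$ gain by moving.

*Conductance.* Let $S$ be a piece in the carving of $C$, grown from $v$, that has an edge to $C'$. Then $v$ is within distance $R+1$ of $C'$, so $g(v)\ge-4nR$ by (2). Now (1) gives $e(S,C')\le e(S,C\setminus S)+5\varepsilon|S|$. Summing over these pieces yields $e(C,C')\le7\varepsilon|C|$. Summing over $C'$, the conductance is at most $7k\varepsilon\le147k^2\Delta^2\ell/L$. □

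Our lower bounds use two facts. First, there is $c_0>0$ such that, for every large even $N$, some cubic graph on $N$ nodes has at least $c_0|S|$ edges leaving each set $S$ with $|S|\le N/2$ [7]. We call such a graph an *expander*; its diameter is $O(\log N)$. Second, cross-multiplying the stability condition shows that every 2-equilibrium $\{A,B\}$ satisfies
$$\frac{\deg_B(v)}{\deg(v)}\le\theta_B(v):=\frac{D_B(v)}{D_V(v)}\qquad\text{for all }v\in A.\tag{4}$$

**Note:** For fixed $k$ and $\Delta\ge3$, the bound in Theorem 3.1 has the right order. Replace each edge of an expander on $N$ nodes by a path of length $t\le N$. Then $L_k=\Theta(t\log n)$. In any clustering, some cluster $C$ holds at most half of the original nodes. It meets only $O(e(C,V\setminus C))$ of the paths, so the conductance is $\Omega(1/t)$.

The guarantee is lost if the weights grow like a smaller power of the distance.

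**Proposition 3.1.** *Let $w(d)=O(d^p)$ with $0\le p<1$. There are arbitrarily large graphs of maximum degree 4 and average distance $n^{\Omega(1)}$ in which every 2-equilibrium for $w$ has conductance at least $c_0/8$.*

Proof. Fix $\gamma$ with $1/2<\gamma<1/(1+p)$. Attach a path of $t=\lceil N^\gamma\rceil$ new nodes to an expander on $N$ nodes. The average distance is $\Omega(t^2/N)$ and the diameter is $O(t)$. In a 2-equilibrium $\{A,B\}$, let $B$ hold $s\le N/2$ nodes of the expander.

If $s<t$, then $D_B(v)=O(t^{1+p})=o(N)$ for all $v$, whereas $D_V(v)\ge N$. A node of $A$ adjacent to $B$ then violates (4). So $s\ge t$. Hence $|B|\le2s$, and at least $c_0s$ edges leave $B$. □

## 4 PRESERVING A BALANCED CLUSTERING

Suppose now that we are given a good clustering, and the nodes are then allowed to defect. Its *imbalance* is $\mathrm{imb}(\Pi)=\sum_C\max\{0,|C|-n/k\}$. We measure how far a weighting is from mfu on $G$ by the integer
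$$\eta=\Big\lceil\max_v\sum_{j\ne v}\Big(1-\frac{w(\mathrm{dist}(v,j))}{w(n)}\Big)\Big\rceil,$$
which is zero for mfu. For all $v$ and $C$,
$$|C\setminus\{v\}|-\eta\le D_C(v)/w(n)\le|C\setminus\{v\}|.\tag{5}$$

**Theorem 4.1.** *Let $\Pi$ be a $k$-clustering with $\mathrm{cut}(\Pi)+\mathrm{imb}(\Pi)+k\eta\le n/(k\Delta)$. Starting from $\Pi$, let nodes make strictly improving moves, one at a time, in any order. Then:*

*(a) The cut never increases, and every cluster keeps at least $n/(2k)$ nodes.*

*(b) The process ends at a $k$-equilibrium. For mfu it takes $O(n^2)$ moves.*

Proof. Let $m=n/k$, and let $C_1,\dots,C_k$ be the current clusters. For $I\subseteq\{1,\dots,k\}$ define
$$f(I)=\sum_{i\in I}(|C_i|-m)-\frac\eta2|I|(k-|I|),\qquad\Psi=\max_If(I).$$
Initially $\Psi\le\mathrm{imb}(\Pi)$. We show by induction that $\mathrm{cut}+\Psi$ never increases.

If this has held so far, then $\Psi\le m/\Delta-k\eta$. Taking $I$ to be a singleton or its complement shows that every cluster size is within $m/\Delta-\eta$ of $m$. In particular, it is at least $m/2$.

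Suppose $v$ now moves from $C_i$ to $C_j$, in which it has $a$ and $b$ neighbors respectively. The move is improving, so $b\ge1$. By (5),
$$D_{C_i}(v)/D_{C_j}(v)\le(\Delta+1)/(\Delta-1).$$
If $a>b$, then $2b+1\le\Delta$, so $a/b\ge(\Delta+1)/(\Delta-1)$ and the move is not improving. If $a<b$, the cut falls by at least one, while $\Psi$ rises by at most one.

If $a=b$, the cut is unchanged and $D_{C_j}(v)<D_{C_i}(v)$. By (5) and integrality, $|C_i|-|C_j|+\eta\ge2$. The move raises $f(I)$ only when $j\in I$ and $i\notin I$, and then by one. For such an $I$, before the move,
$$f(I\cup\{i\})+f(I\setminus\{j\})-2f(I)=|C_i|-|C_j|+\eta\ge2.$$
Thus $f(I)+1\le\Psi$, and $\Psi$ does not rise. This completes the induction and proves (a).

Every move either lowers the cut, or preserves the cut and lowers $W$. So the process ends. For mfu, $W$ is an integer below $n^2$. There are at most $n$ moves of the first kind, each raising $W$ by at most $n$, and (b) follows. □

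In graphs with small separators we can afford many more clusters.

**Theorem 4.2.** *For the modified fractional utility:*

*(a) Suppose every induced subgraph on $t\ge2$ nodes has a bisection cutting at most $\gamma\sqrt t$ edges, where $\gamma\ge1$. If $n/k\ge800\gamma^2\Delta^2$, some $k$-equilibrium cuts no more edges than the best equitable $k$-clustering.*

*(b) There is an absolute constant $c>0$ such that this conclusion holds whenever $G$ is planar and $k\le cn/\Delta^3$. In that case a $k$-equilibrium cutting $O(\sqrt{\Delta kn})$ edges can be found in polynomial time.*

Proof. Let $m=n/k$, $\lambda=\Delta/(2m)$ and $\Phi=\mathrm{cut}+\lambda W$, where now $W=\sum_C\binom{|C|}2$. Start from an equitable clustering and lower $\Phi$ by two kinds of steps: move one node, or replace a largest and a smallest part by the assumed bisection of their union. Equitable clusterings minimize $W$, so the final cut is at most the initial one.

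Let $g$ be the final difference between the largest and smallest sizes, and suppose that $g\ge m/\Delta$. The union of these two parts has at most $2m+g\le3\Delta g$ nodes. Bisecting it raises the cut by at most $\gamma\sqrt{3\Delta g}$, and lowers $\lambda W$ by at least $\lambda(g^2-1)/4\ge g/16$. Since $g\ge800\gamma^2\Delta$, this lowers $\Phi$, a contradiction. So $g<m/\Delta$, and the ratio of any two sizes exceeds $1-1/\Delta$.

Let $v\in C$ have $a$ neighbors in $C$ and $b\ge1$ in $C'$. Local optimality gives $a-b\ge\lambda(|C|-1-|C'|)>-1$, so $a\ge b$. If $|C|-1\le|C'|$, then $v$ does not gain by moving. Otherwise $a>b$, and $b/a\le1-1/\Delta\le|C'|/(|C|-1)$, so again it does not gain. This proves (a).

For (b), Diks et al. [8] show that a planar graph with $t$ nodes and maximum degree $\Delta$ has a bisection cutting $O(\sqrt{\Delta t})$ edges, computable in polynomial time. Thus $\gamma=O(\sqrt\Delta)$. Repeated bisection splits off any prescribed number of nodes at cost $O(\gamma\sqrt t)$. Recursively halving the number of clusters then gives an equitable $k$-clustering cutting $O(\gamma\sqrt{kn})$ edges. We start the search there. It takes polynomial time because $2n\Phi$ is a polynomially bounded integer. □

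## 5 WHICH UTILITIES PRESERVE A SPARSE CUT?

Recall that $w$ is *flat* if $w(2^d)/w(d)\to1$ as $d\to\infty$. In a graph of bounded degree, almost all distances lie between $\Omega(\log n)$ and $n$. A flat weighting barely distinguishes the two ends of this range.

**Theorem 5.1.** *Let $w$ be a weighting.*

*(a) If $w$ is flat, then the following holds for all $k$ and $\Delta$ and all sufficiently large $n$. If $G$ has an equitable $k$-clustering cutting $b\le n/(2k\Delta)$ edges, then it has a $k$-equilibrium cutting at most $b$ edges, with conductance at most $2kb/n$.*

*(b) If $w$ is not flat, there are constants $\Delta$, $b$ and $c>0$, and arbitrarily large graphs of maximum degree at most $\Delta$, which have a bisection cutting at most $b$ edges but no 2-equilibrium of conductance below $c$.*

Proof. For (a), let $d=\lceil\log_2\log_2n\rceil$. Applying flatness twice gives $w(d)/w(n)\to1$. At most $\Delta^d=o(n)$ nodes are at distance less than $d$ from a given node. Hence $\eta=o(n)$, uniformly in $G$. An equitable clustering has imbalance at most $k$, so Theorem 4.1 applies.

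For (b) we use two constructions, according to the growth of $w$. Each has a constant $\delta\in(0,1]$, and we set $M=\lceil64/\delta\rceil$ and $K=2M+4$. A *band* is a sequence of distinct nodes of degree at most $K$, in which any two nodes at most $M$ positions apart are adjacent. Along a band, a small bias lets one cluster take over.

**Lemma 5.1.** *Let $\{A,B\}$ be a 2-equilibrium with $\theta_B\le\frac12-\frac\delta{64}$ at every node of a band. If $B$ contains $M$ consecutive nodes of the band, it contains the whole band.*

Indeed, the next node in either direction has at least a fraction $M/K=\frac12-\frac1{M+2}>\frac12-\frac\delta{64}$ of its neighbors in $B$. By (4) it lies in $B$, and we repeat.

**Case 1: $w(2d)/w(d)\to1$.** By monotonicity, $w(d_1)/w(d_2)\to1$ whenever $d_1,d_2\to\infty$ within constant factors of each other. We upset the balance of the graph by moving a small part of it far away.

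Since $w$ is not flat, there is $\delta\in(0,1]$ with $w(2^d)\ge(1+\delta)w(d)$ for infinitely many $d$. For such a $d$, let $m$ be the least integer with $w(m)\ge(1+\delta)w(d)$. Then $d<m\le2^d$ and $w(m)=(1+\delta+o(1))w(d)$.

Let $N=4^d$. Arrange $8N$ nodes in a row, and join those at most $M$ positions apart. Divide the row into consecutive intervals $X,Y,J,Z$ of sizes $4N$, $3N$, $2Mm$ and $N-2Mm$. Add an expander on each of $X$, $Y$ and $Z$. The row is a band, $|J|=o(N)$, and the bisection $\{X,V\setminus X\}$ cuts at most $M^2$ edges.

The diameter is $O(m)$, and all but $o(N)$ nodes are at distance $\Omega(d)$ from any given node. Distances within $X\cup Y$ are $O(d)$, and distances from $X\cup Y$ to $Z$ are $\Theta(m)$. So, measuring weights in units of $w(d)$:

- Seen from any node, every node weighs at most $1+\delta+o(1)$, and all but $o(N)$ nodes weigh at least $1-o(1)$.
- Seen from $X\cup Y$, nodes of $X\cup Y$ weigh at most $1+o(1)$, and nodes of $Z$ weigh $1+\delta+o(1)$.

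Suppose that a subsequence of these graphs has 2-equilibria cutting $o(N)$ edges. By expansion, each of $X,Y,Z$ has an *owner*, a cluster containing all but $o(N)$ of its nodes. In particular, the owner contains $M$ consecutive ones. There are three possibilities.

- One cluster $A$ owns all three. Then $\theta_B=o(1)$ everywhere, and a node of $A$ adjacent to $B$ violates (4).
- $A$ owns $X$ and $Y$, and $B$ owns $Z$. Then $\theta_B\le\frac29+o(1)$ everywhere, and Lemma 5.1 gives $B=V$.
- $X$ and $Y$ have different owners. Let $B$ be the cluster that does not own $Z$. On $X\cup Y$ we have $\theta_B\le\frac4{8+\delta}+o(1)\le\frac12-\frac\delta{18}+o(1)$. Lemma 5.1 gives $X\cup Y\subseteq B$.

Each is a contradiction. So every 2-equilibrium cuts $\Omega(N)$ edges, and has conductance $\Omega(1)$.

**Case 2: $w(2d)/w(d)\not\to1$.** This case includes closeness. We build two equal halves, one of which looks closer than the other from every point of a band running through both. Since $w$ may have arbitrarily large jumps, we need exact control of distances.

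*The scale.* For large $d$, eight applications of the map $d\mapsto d'=d+\lfloor d/10\rfloor$ more than double $d$. So there is $\delta\in(0,1]$ with $w(d')\ge(1+\delta)^2w(d)$ for infinitely many $d$. Take a large such $d$, and let $m$ be the least integer with $w(m)\ge(1+\delta)w(d)$. Then $d<m\le d'$ and $w(d')\ge(1+\delta)w(m-1)$.

Choose an integer $s\equiv m\pmod2$ with $m/10\le s<m/10+2$. Set
$$h=(m-3s)/2,\qquad\alpha=2s+h,\qquad\beta=s+h.$$
Then $2s\le h\le4s$ and $\alpha+\beta=m$. For $\beta\le t\le\alpha$, the interval $[t+\beta-1,t+\alpha]$ contains $m-1$ and $m$, and has length $s+1>d'-d$. It therefore contains $[d,m]$ or $[m-1,d']$. Hence
$$w(t+\alpha)\ge(1+\delta)\,w(t+\beta-1)\qquad(\beta\le t\le\alpha).\tag{6}$$

*The graph.* Let $q=K^6$. Let $T$ be the rooted tree of depth $\alpha$ in which nodes at levels $0,\dots,2s-1$ have $q$ children and the other internal nodes have two. It has $N=q^{2s}2^h$ leaves and fewer than $2N$ nodes. Take two copies of $T$ sharing their root $r$, and let $X$ and $Y$ be their sets of non-root nodes. Add the following edges:

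- In the copy on $Y\cup\{r\}$, join each node of even level less than $2s$ to its grandchildren.
- Place one expander on the leaves of $X$ and another on the leaves of $Y$.
- List the leaves of $Y$ and then those of $X$, and join leaves at most $M$ positions apart.

The degrees are bounded in terms of $\delta$, and the leaves form a band. The bisection $\{X,Y\cup\{r\}\}$ cuts at most $q+M^2$ edges. Every leaf is at distance between $\beta$ and $\alpha$ from $r$. Write $\mathrm{lev}(x)$ for the level of $x$ in its tree, and let $\zeta=\delta/24$.

**Lemma 5.2.** *Let $v$ be a leaf and $t=\mathrm{dist}(v,r)$. If $d$ is large, all but at most $\zeta N$ nodes $x\in X$ satisfy $\mathrm{dist}(v,x)\ge t+\mathrm{lev}(x)$.*

To prove this, let $F$ be the subgraph induced by the levels $2s,\dots,\alpha$, and call the nodes of level $2s$ *ports*. Degrees in $F$ are at most $K$, so at most $K^j$ nodes are at $F$-distance less than $j$ from a given node. A simple path in $F$ that starts at a port must descend the tree until it ends or reaches a leaf.

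Discard the nodes of $X$ outside $F$, of which there are at most $q^{2s}$. Discard also the nodes of $X$ at $F$-distance less than $2\alpha$ from $v$ or from $Y$. Every edge from $Y$ to $X$ ends at one of the first $M$ leaves of $X$, so there are at most $(M+1)K^{2\alpha}\le(M+1)q^{2s}$ of these. The total is at most $(M+2)2^{-h}N\le\zeta N/2$.

Let $x$ be a remaining node, and suppose a shortest path $P$ from $v$ to $x$ has length less than $t+\mathrm{lev}(x)\le2\alpha$. Then $P$ does not lie in $F$. Write $P=P_1P_2P_3$, where $P_1$ and $P_3$ are the maximal initial and final segments in $F$. The path $P_1$ ends at a port $p$, and $P_3$ starts at a port $p'$. Since $x$ was not discarded, $p'\in X$. The lengths of $P_1$ and $P_3$ are $h+f$ and $\mathrm{lev}(x)-2s+f'$ for some $f,f'\ge0$.

If $P_2$ used an edge of $F$, it would contain a path in $F$ between distinct ports, of length at least $2h$. Then $|P|\ge3h-2s+\mathrm{lev}(x)\ge\alpha+\mathrm{lev}(x)$, which is too long. So $P_2$ has no edge of $F$. If it visited $r$, it would descend from $r$ to $p'$ along tree edges, giving $|P|\ge t+\mathrm{lev}(x)$. Therefore $P_2$ is the tree path in $X$ from $p$ to $p'$, and its highest node has some level $i\ge1$. Adding the lengths,
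$$|P|=\alpha+\mathrm{lev}(x)+f+f'-2i,$$
so $f+f'<2i$.

Now fix $i$. The port $p$ lies above a leaf at $F$-distance less than $2i$ from $v$, which leaves at most $K^{2i}$ choices. Given $p$, there are at most $q^{2s-i}$ choices for $p'$. Finally, $x$ is at $F$-distance less than $2i$ from the subtree of $p'$, which leaves at most $2^{h+1}K^{2i}$ choices. The product is $2NK^{-2i}$. Its sum over $i\ge1$ is at most $4N/K^2\le\zeta N/2$, which proves the lemma.

*The bias.* Fix a leaf $v$, and let $t=\mathrm{dist}(v,r)$ and $\omega=w(t+\alpha)$. Seen from $v$, every node weighs at most $\omega$, so $D_V(v)\le4N\omega$.

Pair each $x\in X$ with its copy $y\in Y$. We always have $\mathrm{dist}(v,y)\le t+\mathrm{lev}(x)$, and this bound improves by $s$ when $\mathrm{lev}(x)\ge2s$. Apply Lemma 5.2, and keep only the gains from the $N$ leaves and their $N/2$ parents:
$$D_X(v)-D_Y(v)\ge\frac N2\big[w(t+\alpha)-w(t+\beta)+w(t+\alpha-1)-w(t+\beta-1)\big]-\zeta N\omega.$$
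Since $\alpha-1\ge\beta$, the bracket is at least $\omega-w(t+\beta-1)$, which is at least $\delta\omega/2$ by (6).

Now let $\{A,B\}$ be any 2-clustering in which $B$ has at most $\zeta N$ nodes of $X\cup\{r\}$. Then $D_A(v)-D_B(v)\ge(\delta/4-3\zeta)N\omega=\delta N\omega/8$. Therefore
$$\theta_B(v)\le\tfrac12-\tfrac\delta{64}\quad\text{at every leaf }v.\tag{7}$$

*The equilibria.* Let $\{A,B\}$ be a 2-equilibrium cutting $\kappa$ edges, and put $\kappa'=(1+2/c_0)\kappa$. Suppose that $B$ has $i$ internal nodes and $j$ leaves in one copy of $T$. Those internal nodes have at least $2i$ children, each of which is in $B$ or is joined to its parent by a cut edge. So $2i\le i+j+\kappa$. If $j\le N/2$, expansion gives $j\le\kappa/c_0$, and hence $i+j\le\kappa'$.

Name the clusters so that $B$ has at most half of the leaves of $X$. Then $|B\cap(X\cup\{r\})|\le\kappa'$. If $B$ also has at most half of the leaves of $Y$, then $|B|\le2\kappa'$, and the conductance is $\Omega(1)$.

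Otherwise $A$ has at most $\kappa/c_0\le\kappa'$ leaves of $Y$. Suppose that $\kappa'<N/(2M)$. Then $B$ contains $M$ consecutive leaves, and (7) holds because $1/(2M)\le\zeta$. By Lemma 5.1, $B$ contains every leaf of $X$, a contradiction. So $\kappa=\Omega(N)$, and the conductance is again $\Omega(1)$. □

**Corollary 5.1.** *For every weighting $w$ there are arbitrarily large graphs of bounded degree in which every 2-equilibrium for $w$ has conductance $\Omega(1)$, while either mfu or closeness has a 2-equilibrium of conductance $n^{-\Omega(1)}$.*

Proof. If $w$ is not flat, take the graphs of Theorem 5.1(b). By part (a), mfu has a 2-equilibrium of conductance $O(1/n)$ in them. If $w$ is flat, then $w(d)\le2w(\lceil\log_2d\rceil)$ for large $d$, so $w(d)=O(\sqrt d)$ by induction. Take the graphs of Proposition 3.1, and apply Theorem 3.1 with $k=2$. □

## 6 DISCUSSION

On graphs of bounded degree, closeness and mfu have different strengths. Closeness turns large distances into a stable clustering of low conductance, while mfu keeps a sparse balanced cut that is already there. No nondecreasing weighting does both on all graphs. These statements concern the best equilibrium, so they do not conflict with the experiments of [18], which sample equilibria from random starting points.

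Several questions remain. Does every large planar graph of bounded degree have a closeness equilibrium of small conductance? Theorem 3.1 leaves open the graphs whose spread is $O(\log n)$. How much of the dependence on $k$ and $\Delta$ in that theorem is necessary? Does a version of Theorem 4.1 hold for the randomized parallel dynamics of [18], in which neighbors may move simultaneously? Finally, is there a natural utility outside this family that has both guarantees?
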